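# Orthologic Subtyping with Quantified Constructor Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guilloud and Kunčak decide subtyping in ortholattices with monotonic and antimonotonic constructors in time $O(n^2(1+m))$, for inputs of size $n$ with $m$ ground assumptions. We obtain the same bound for a stronger theory that contains universally quantified laws. A constructor without invariant arguments may distribute over intersections or over unions, provided its outermost occurrences in the assumptions satisfy a polarity condition. The other constructors may have a fixed set of polymorphic recursive bounds and definitions. These must guard their parameters, respect variance and unfold to finitely many terms, and definitions may use defined symbols only positively. Types are measured as trees. Under the opposite polarity condition, and without polymorphic declarations, we show that entailment is polynomial without negation and undecidable with it.

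## 1 Introduction

Unions, intersections and negations of types are convenient for programmers and expensive for type checkers. If they obey all Boolean laws, subtyping is coNP-hard. Ortholattices keep the De Morgan and complement laws but give up distributivity of $\land$ over $\lor$. Guilloud and Kunčak [1] showed that subtyping then becomes tractable, even with type constructors and assumptions: a problem of size $n$ with $m$ ground axioms is decidable in time $O(n^2(1+m))$.

The only general property of a constructor that their theorem uses is its variance. They point out two kinds of universally quantified laws that it does not cover. The first is constructor conjunctivity, for example

$$F(x)\land F(y)=F(x\land y),\qquad (x\to y)\land(x'\to y')=(x\lor x')\to(y\land y'). \tag{1}$$

The second is recursion with type parameters, for example

$$\mathit{List}(x)=\mathit{Nil}\lor \mathit{Cons}(x,\mathit{List}(x)). \tag{2}$$

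Each law stands for infinitely many ground axioms. Even if linearly many instances sufficed, passing them to the algorithm of [1] would turn its quadratic bound into a cubic one.

We show that both kinds of laws can be supported together within the original bound, under restrictions on the axioms and declarations. The query is unrestricted. The improvement is in the theory decided: we do not lower the running time on the inputs that [1] already covers.

**Contributions.**

1. We decide entailment in time $O(n^2(1+m))$ with conjunctive constructors, their duals, and a fixed *regular* set of polymorphic declarations (Theorem 4.1). The axioms must be *supply-free*, which roughly means that they never use a conjunctive constructor directly as an upper bound. Section 3 defines both conditions. The entailment theorem of [1] is the case with no distributing constructors and no declarations.
2. We give a sound and complete proof system for these laws, for arbitrary ground axioms and regular declarations (Section 4). Its sequents carry unbounded words. For supply-free axioms, we show that an automaton with $O(n)$ states retains everything that proof search needs about these words (Section 5).
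3. We treat the opposite polarity condition, *demand-free* axioms, in the absence of declarations. Entailment is polynomial for negation-free inputs (Theorem 6.2) and undecidable with negation (Theorem 6.3). In particular, the condition on axioms in Theorem 4.1 cannot simply be dropped.

## 2 Constructor Laws in Type Checkers

This section illustrates the scope of the results informally.

**Records and functions.** A record can be modelled as an intersection of covariant field constructors [1]. For a field constructor $R$, one expects

$$(R(x)\lor R(y))\land R(w)\ \le\ R((x\lor y)\land w).$$

This follows from conjunctivity but not from monotonicity. The proof passes through $R(x\lor y)$, which does not occur in the query. Conjunctivity is not appropriate for every constructor, as an unsound Scala program in [1] demonstrates. We therefore let the language designer choose it separately for each constructor.

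**Tagged unions.** The dual law, as in $\mathit{Some}(x)\lor \mathit{Some}(y)=\mathit{Some}(x\lor y)$, is also supported. We call such constructors disjunctive.

**Recursive declarations.** We support definitions such as (2) and F-bounded inheritance such as $\forall x.\ C(x)\le \mathit{Comparable}(C(x))$. We exclude recursion with growing arguments, such as $G(x)\le H(G(K(x)))$.

**Assumptions.** Let $R$ be conjunctive, $\mathit{Some}$ disjunctive, and $\mathit{List}$ neither. Theorem 4.1 allows the axioms

$$R(\mathit{Int})\le X,\qquad R(\bot)\le\bot,\qquad X\le \mathit{Some}(X)\lor \mathit{None},\qquad X\le \mathit{List}(R(X)).$$

It does not allow $X\le R(X)$. Section 6 studies axioms of that form.

## 3 Preliminaries on Ortholattices

**Definition 3.1 (Ortholattices).** An *involutive lattice* is a bounded lattice with an order-reversing involution $\neg$. It is an *ortholattice* if also $x\land\neg x=\bot$ for all $x$.

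**Definition 3.2 (Function Symbols).** Each argument of a function symbol is covariant, contravariant or invariant. The symbol must be interpreted by an operation that is respectively monotonic, antimonotonic or unconstrained in that argument.

Each symbol has exactly one of three kinds: *plain*, *conjunctive* or *disjunctive*. Symbols of the last two kinds are *distributing*. They have no invariant arguments and satisfy, respectively,

$$F(\vec x;\vec y)\land F(\vec x';\vec y')=F(\vec x\land\vec x';\ \vec y\lor\vec y'),$$
$$F(\vec x;\vec y)\lor F(\vec x';\vec y')=F(\vec x\lor\vec x';\ \vec y\land\vec y').$$

Here $\vec x$ lists the covariant arguments and $\vec y$ the contravariant ones. Terms are built from function symbols and $\land,\lor,\neg,\bot,\top$. Type variables count as plain symbols of arity zero.

**Definition 3.3 (Supplies and Demands).** An *axiom* is an inequality $U\le V$ between terms. An occurrence in it is *outermost* if it is not inside an argument of a function symbol. An outermost occurrence is *positive* if it lies in $V$ under an even number of negations, or in $U$ under an odd number. Otherwise it is *negative*.

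Outermost occurrences of distributing symbols are classified as follows.

| | positive | negative |
|---|---|---|
| conjunctive | supply | demand |
| disjunctive | demand | supply |

A set of axioms is *supply-free* if it contains no supply, and *demand-free* if it contains no demand. Neither condition restricts the other occurrences.

**Definition 3.4 (Regular Declarations).** A *declaration* for a plain symbol $G$ has one of the forms

$$\forall\vec x.\ G(\vec x)\le t_G,\qquad \forall\vec x.\ t_G\le G(\vec x),\qquad \forall\vec x.\ G(\vec x)=t_G.$$

We call them upper bounds, lower bounds and definitions. The body $t_G$ is built from the distinct parameters $\vec x$, plain symbols and the ortholattice operations. Its root is positive. Negations and contravariant arguments reverse polarity, and occurrences inside invariant arguments have both polarities.

A finite set $D$ with at most one declaration per symbol is *regular* if the following conditions hold.

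- **(D1)** In each body, parameters occur only inside arguments of function symbols. Covariant parameters occur only positively, and contravariant ones only negatively.
- **(D2)** In bodies of definitions, symbols that have a definition occur only positively.
- **(D3)** For each declared $G$, the following set $\mathcal C_G$ is finite: the least set that contains $G(\vec x)$ and is closed under subterms and under passing from $H(\vec e)$ to $t_H(\vec e)$ for declared $H$.

A *model* of $A$ and $D$ is an ortholattice with operations as in Definition 3.2 that satisfies the axioms $A$ and the declarations $D$. We write $A\models_D S\le T$ if $S\le T$ holds in every model. *Involutive models* are defined in the same way over involutive lattices.

The size $n$ of a problem is the total number of vertices in the syntax trees of $A$, $S$ and $T$. Running times refer to a random-access machine.

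A *box* is a unary covariant conjunctive symbol $\Box_a$ that is also required to satisfy $\Box_a\top=\top$. All distributing symbols reduce to boxes.

**Lemma 3.5 (Reduction to Boxes).** Give each distributing $F$ a fresh constant $c_F$ and one fresh box per argument position. Replace $F(\vec x;\vec y)$ by

$$c_F\land\bigwedge_i\Box_{F,i}\,x_i\land\bigwedge_j\Box_{F,j}\neg y_j
\qquad\text{or}\qquad
\neg\Big(c_F\land\bigwedge_i\Box_{F,i}\neg x_i\land\bigwedge_j\Box_{F,j}\,y_j\Big),$$

according as $F$ is conjunctive or disjunctive. This translation has linear size and preserves being supply-free or demand-free. It preserves and reflects entailment, over models and over involutive models.

*Proof.* The syntactic claims are immediate. The displayed expressions satisfy the required laws, so it remains to represent every distributing operation in this form.

Let $F$ be conjunctive and put $c_F=F(\vec\top;\vec\bot)$. Define $g_i(x)$ by changing one covariant argument of this expression to $x$, and $g_j(x)$ by changing one contravariant argument to $\neg x$. Each such $g$ preserves binary meets and has $g(\top)=c_F$. Conjunctivity gives

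$$F(\vec x;\vec y)=c_F\land\bigwedge_i g_i(x_i)\land\bigwedge_j g_j(\neg y_j).$$

Put $\Box\top=\top$, and $\Box x=g(x)$ for $x\ne\top$. This is a box, and $g(x)=c_F\land\Box x$ for every $x$.

If $F$ is disjunctive, apply this argument to $\neg F$, which is conjunctive with the variances exchanged. ∎

## 4 Entailment Problem for Constructors with Quantified Laws

**Theorem 4.1 (Entailment with Quantified Laws).** Fix a regular set $D$ of declarations, possibly empty. There is an algorithm that, given

- a supply-free set $A$ of $m$ axioms, and
- arbitrary terms $S$ and $T$,

decides $A\models_D S\le T$ in time $O(n^2(1+m))$, where $n$ is the size of the problem. The implied constant depends only on $D$.

We first characterize entailment by a proof system, for arbitrary $A$. Section 5 derives the algorithm. By Lemma 3.5, we assume that every symbol is plain or a box $\Box_a$, with $a$ in an alphabet $\Sigma$.

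**Definition 4.2 (Annotated Terms, Sequents).** An *annotated term* is $T^L$ or $T^R$, with values $|T^L|=T$ and $|T^R|=\neg T$. The following annotated terms have a kind and a list of children.

| Annotated term | Kind | Children |
|---|---|---|
| $(S\land T)^L$ | $\alpha$ | $S^L,T^L$ |
| $(S\lor T)^R$ | $\alpha$ | $S^R,T^R$ |
| $(\neg S)^L$ | $\alpha$ | $S^R$ |
| $(\neg S)^R$ | $\alpha$ | $S^L$ |
| $(S\lor T)^L$ | $\beta$ | $S^L,T^L$ |
| $(S\land T)^R$ | $\beta$ | $S^R,T^R$ |
| $\bot^L$, $\top^R$ | $\beta$ | none |

The value of an $\alpha$-term is the meet of the values of its children. For a $\beta$-term it is their join.

Each $a\in\Sigma$ has a barred copy $\bar a$. For a word $z$ over both kinds of letters, $z^{-1}$ is its reversal with $a$ and $\bar a$ exchanged. Letters are never cancelled. A *sequent* is a triple $\Gamma\langle z\rangle\Delta$, where $\Gamma,\Delta$ are annotated terms. We identify it with $\Delta\langle z^{-1}\rangle\Gamma$.

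For example, $S^L\langle ab\rangle T^R$ will express $S\le\Box_a\Box_bT$.

**Definition 4.3 (Proof System).** The rules are as follows.

$$\frac{\Gamma'\langle z\rangle\Delta\ \text{ for some child }\Gamma'}{\Gamma\langle z\rangle\Delta}\ (\Gamma\text{ of kind }\alpha)
\qquad
\frac{\Gamma'\langle z\rangle\Delta\ \text{ for every child }\Gamma'}{\Gamma\langle z\rangle\Delta}\ (\Gamma\text{ of kind }\beta)$$

$$\frac{S^L\langle z\rangle\Delta}{(\Box_aS)^L\langle az\rangle\Delta}\ \text{LeftBox}
\qquad
\frac{S^R\langle \bar az\rangle\Delta}{(\Box_aS)^R\langle z\rangle\Delta}\ \text{RightBox}$$

$$\frac{\Gamma\langle z\rangle U^R\qquad V^L\langle z'\rangle\Delta}{\Gamma\langle zz'\rangle\Delta}\ \text{AxiomCut, for }(U\le V)\in A$$

$$\frac{\Gamma\langle zz^{-1}\rangle\Gamma}{\Gamma\langle zz'\rangle\Delta}\ \text{Replace}
\qquad
\frac{t_G(\vec S)^{\circ}\langle z\rangle\Delta}{G(\vec S)^{\circ}\langle z\rangle\Delta}\ \text{Unfold}$$

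In Unfold, $\circ$ is $L$ for an upper bound, $R$ for a lower bound, and either for a definition.

For each plain $F$, the *$F$-rule* concludes $F(\vec S)^L\langle\rangle F(\vec T)^R$. Its premises are $S_i^L\langle\rangle T_i^R$ for each covariant or invariant position, and $T_i^L\langle\rangle S_i^R$ for each contravariant or invariant position. In arity zero it has no premises.

**Theorem 4.4 (Soundness).** If $S^L\langle\rangle T^R$ is provable, then $A\models_D S\le T$. If it is provable without Replace, then $S\le T$ holds in every involutive model.

*Proof.* Fix a model. A *filter* is a nonempty upward closed set that is closed under binary meets. The whole lattice is allowed. For a filter $\Phi$, the sets

$$\Phi a=\{c:\Box_ac\in\Phi\},\qquad \Phi\bar a=\{d: d\ge\neg\Box_a\neg c\text{ for some }c\in\Phi\}$$

are filters, and they increase with $\Phi$.

Write $\Phi\mathrel\#\Psi$ if some $c\in\Phi$ has $\neg c\in\Psi$. This relation is symmetric. Both $\Phi a\mathrel\#\Psi$ and $\Phi\mathrel\#\Psi\bar a$ say that $\Box_a\neg c\in\Phi$ for some $c\in\Psi$. Hence

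$$\Phi z\mathrel\#\Psi\iff\Phi\mathrel\#\Psi z^{-1}.$$

Let $[\Gamma]$ be the principal filter of $|\Gamma|$. Call $\Gamma\langle z\rangle\Delta$ *true* if $[\Gamma]z\mathrel\#[\Delta]$, or equivalently if $\neg|\Gamma|\in[\Delta]z^{-1}$. In particular, $S^L\langle\rangle T^R$ is true exactly when $S\le T$. Every rule preserves truth:

- For $\alpha$, $\beta$ and Unfold, use that $[\Delta]z^{-1}$ is a filter.
- The $F$-rule expresses the variance of $F$.
- For the box rules, $[(\Box_aS)^L]a\supseteq[S^L]$ and $[S^R]\bar a=[(\Box_aS)^R]$.
- The premises of AxiomCut give $U\in[\Gamma]z$ and $\neg V\in[\Delta](z')^{-1}$. Since $U\le V$, also $V\in[\Gamma]z$.
- The premise of Replace puts some $c$ and $\neg c$ in $[\Gamma]z$. This filter then contains $\bot$ and is related by $\#$ to every filter.

Only the last case uses $c\land\neg c=\bot$. ∎

**Theorem 4.5 (Completeness).** Let $D$ be regular. If $A\models_D S\le T$, then $S^L\langle\rangle T^R$ is provable. If $S\le T$ holds in every involutive model, it is provable without Replace.

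*Proof.* We build a model from provability, following the frame method [4, 5, 6]. For the second claim, omit Replace throughout.

*The lattice.* A *point* is a pair $\Gamma\cdot z$. We identify $\Gamma\cdot\varepsilon$ with $\Gamma$, and write $p\cdot z$ for appending $z$ to the word of $p$. Put $\Gamma\cdot z\mathrel\#\Delta\cdot z'$ if $\Gamma\langle z(z')^{-1}\rangle\Delta$ is provable. This relation is symmetric.

Let $X^\#$ be the set of points related to all members of $X$. Sets of this form are *closed*. They form a complete involutive lattice, with intersection as meet and $\neg X=X^\#$. With Replace, a point related to itself is related to every point, so this is an ortholattice. Define

$$\Box_aX=\{p:p\cdot a\in X\}=\{p\cdot\bar a:p\in X^\#\}^\#.$$

This set is closed, and the operation preserves all intersections.

*Plain symbols.* Write $S\lhd X$ for $S^L\in X$, and $X\lhd S$ for $S^R\in X^\#$. Then $S\lhd X\lhd T$ implies that $S^L\langle\rangle T^R$ is provable.

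For plain $F$, let $\vec S\lhd_F\vec X$ mean $S_i\lhd X_i$ in covariant positions, $X_i\lhd S_i$ in contravariant positions, and both in invariant positions. Define $\vec X\lhd_F\vec S$ by reversing these conditions. Put

$$F_{\min}(\vec X)=\{F(\vec S)^L:\vec S\lhd_F\vec X\}^{\#\#},\qquad
F_{\max}(\vec X)=\{F(\vec S)^R:\vec X\lhd_F\vec S\}^{\#}.$$

Both operations have the variance of $F$, and the $F$-rule gives $F_{\min}\subseteq F_{\max}$. Call an interpretation *admissible* if it assigns to each plain $F$ an operation of the correct variance lying between these two.

*The operations preserve $\lhd$.* Fix an admissible interpretation. A closed set contains an $\alpha$-term if it contains one child, and a $\beta$-term if it contains all children. Consequently:

- $\land$ and $\lor$ preserve both directions of $\lhd$;
- $\neg$ exchanges the two directions;
- the terms $\bot$ and $\top$ are related to their values in both directions.

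If $S^L\in X$, LeftBox gives $(\Box_aS)^L\cdot a\in X$, so $\Box_aS\lhd\Box_aX$. If $S^R\in X^\#$, then $S^R\cdot\bar a\in(\Box_aX)^\#$, and RightBox gives $\Box_aX\lhd\Box_aS$. Finally, by admissibility, $\vec S\lhd_F\vec X$ implies $F(\vec S)\lhd F(\vec X)$, and likewise in the other direction.

Writing $[\![T]\!]$ for the value of $T$, induction now gives

$$T\lhd[\![T]\!]\lhd T\quad\text{for every term }T. \tag{3}$$

The same induction applies to a body $t_G$, with the direction at each subterm determined by its polarity. At the parameters it uses (D1). We obtain

$$\vec S\lhd_G\vec X\ \Rightarrow\ t_G(\vec S)\lhd[\![t_G]\!](\vec X),\qquad
\vec X\lhd_G\vec S\ \Rightarrow\ [\![t_G]\!](\vec X)\lhd t_G(\vec S). \tag{4}$$

*Declarations.* By (4) and Unfold, every admissible interpretation satisfies $G_{\min}\subseteq[\![t_G]\!]$ for an upper bound, $[\![t_G]\!]\subseteq G_{\max}$ for a lower bound, and both for a definition. Interpret symbols with a lower bound by $G_{\max}$. Interpret undeclared symbols and symbols with an upper bound by $G_{\min}$.

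The admissible choices for the defined symbols form a complete lattice under the pointwise order. Sending a choice to the family $([\![t_G]\!])_G$ maps this lattice into itself, by the inclusions just proved and (D1). The map is monotonic by (D2), so it has a fixed point by the Knaster–Tarski theorem. This gives an admissible interpretation satisfying $D$.

*Axioms and the query.* Let $(U\le V)\in A$, $p\in[\![U]\!]$ and $p'\in[\![V]\!]^\#$. By (3), $p\mathrel\#U^R$ and $V^L\mathrel\#p'$. AxiomCut gives $p\mathrel\#p'$. Hence $[\![U]\!]\subseteq[\![V]\!]$, and we have a model.

By hypothesis, $[\![S]\!]\subseteq[\![T]\!]$. Now (3) gives $S\lhd[\![T]\!]\lhd T$, so $S^L\langle\rangle T^R$ is provable. ∎

## 5 Subtyping Algorithm

Assume now that $A$ is supply-free. Direct proof search can still be infinite: Replace doubles words, and an axiom such as $\Box_aX\le X$ lengthens them repeatedly. We replace words by the states of a small automaton, whose transitions are computed together with the subtyping relation.

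### 5.1 Nodes and Keys

Cut the input trees directly below every plain symbol, and call the pieces *layers*. The inner vertices of a layer are labelled by $\land,\lor,\neg$ or boxes. Its leaves are $\bot$, $\top$, or plain symbols with pointers to the top layers of their arguments. The size of a layer counts its vertices and pointers.

**Lemma 5.1 (Unfolding).** In time $O(n)$ we can add layers so that every leaf $G(\vec S)$ with $G$ declared points to a root representing $t_G(\vec S)$.

*Proof.* For each input occurrence $G(\vec S)$ of a declared symbol and each $e\in\mathcal C_G$, build $e(\vec S)$. To do so, copy $e$ and replace each parameter $x_i$ by a fresh copy of the top layer of $S_i$. The copied layer keeps its pointers to the existing lower layers.

Every declared leaf is now an input occurrence, a copy of one, or an instance of a member of some $\mathcal C_G$. In each case its unfolding has been built.

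By (D3), the cost for one occurrence is $O(1)$ plus a constant times the total size of the top layers of its arguments. Each input layer is the top layer of at most one argument, so the total is $O(n)$. ∎

A *node* is a layer vertex with an annotation. There are $N=O(n)$ nodes. If the two ends of a conclusion are represented by nodes, so are the ends of its premises. We may therefore regard a proof of the query as consisting of sequents between nodes.

Connect each $\alpha$- or $\beta$-node to its children by unlabelled edges. Connect $(\Box_aS)^L$ to $S^L$ by an edge labelled $a$. This defines a forest, in which $(\Box_aS)^R$ is a leaf. Let $\pi(\Gamma)\in\Sigma^*$ be the word read from the root of its tree to $\Gamma$.

**Definition 5.2 (Parts and Keys).** Let $p=\Gamma\cdot u$, where $\Gamma$ is a node and $u\in\Sigma^*$.

- If $\Gamma$ has kind $\alpha$ or $\beta$, the *parts* of $p$ are the points $\Gamma'\cdot u$ for its children $\Gamma'$. The only part of $(\Box_aS)^L\cdot au'$ is $S^L\cdot u'$. Other points have no parts.
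- The point $p$ is *realized* if some downward path from $\Gamma$, possibly empty, reads $u$. For $u\neq\varepsilon$, this holds exactly when some part is realized.
- The point $p$ is a *key* if $u=\varepsilon$ or it has two realized parts.

The *states* are the keys and two extra symbols $0$ and $1$. Put $\rho(p)=p$ if $p$ is a key, and $\rho(p)=0$ if $p$ is not realized. Otherwise $p$ has exactly one realized part $p'$, and we put $\rho(p)=\rho(p')$.

Keys are realized, and if $p\cdot a$ is a key then so is $p$. The parts of $p\cdot a$ are the points $p'\cdot a$ for the parts $p'$ of $p$, except when $p=(\Box_aS)^L\cdot\varepsilon$.

**Lemma 5.3.** There are at most $2N$ keys.

*Proof.* There are $N$ keys with the empty word. For a word $w$, mark the $N_w$ nodes $\Delta$ with $\pi(\Delta)=w$. If $\Gamma\cdot u$ is a key with $u\ne\varepsilon$ and $\pi(\Gamma)u=w$, both child subtrees of $\Gamma$ contain a marked node. A forest with $N_w$ marked nodes has at most $N_w$ such branching nodes. Summing over $w$ gives at most $N$ further keys. ∎

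### 5.2 Constructing the Horn Clauses

Let $\sim$ be a symmetric relation on states. For $p=\Gamma\cdot u$ with $u\in\Sigma^*$, define $\sigma(p)\in\{0,\rho(p),1\}$ by recursion on the height of $\Gamma$ and then on $|u|$. Use the first applicable case.

1. If $p=p'\cdot a$ and $\sigma(p')=0$, then $\sigma(p)=0$.
2. If $p$ is a key, then $\sigma(p)=0$ when $p\sim p$, and $\sigma(p)=p$ otherwise.
3. Otherwise, $\sigma(p)$ is the maximum of the states of its parts if $\Gamma$ has kind $\beta$, and their minimum if not. The order is $0\le\rho(p)<1$, with $\max\emptyset=0$ and $\min\emptyset=1$.

Case 3 is well defined because at most one part is realized. Informally, state $0$ records a contradiction and state $1$ records no information.

Define transitions on states as follows. Every letter fixes $0$ and $1$. For a key $k$, put

$$\delta(k,\bar a)=1,\qquad
\delta(k,a)=\begin{cases}\sigma(k\cdot a)&\text{if }k\cdot a\text{ is realized},\\ 1&\text{otherwise.}\end{cases}$$

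Call $\sim$ *saturated* if the following conditions hold for all states $q,q'$.

- **(C1)** $0\sim q$.
- **(C2)** If $1\sim q$ or $q\sim q$, then $q'\sim q$.
- **(C3)** Let $k$ be a key whose node has kind $\alpha$ (respectively $\beta$). If $\sigma(p)\sim q$ for some (respectively every) part $p$ of $k$, then $k\sim q$.
- **(C4)** For each node $(\Box_aS)^R$, if $S^R\sim\delta(q,a)$, then $(\Box_aS)^R\sim q$.
- **(C5)** If $\sim$ relates the ends of every premise of an $F$-rule, it relates the ends of its conclusion.
- **(C6)** For $(U\le V)\in A$, if $q\sim U^R$ and $V^L\sim q'$, then $q\sim q'$.
- **(C7)** If Unfold applies to $G(\vec S)^\circ$ and $t_G(\vec S)^\circ\sim q$, then $G(\vec S)^\circ\sim q$.

By (C1) and (C2), $1\sim q$ implies $k\sim q$, which implies $0\sim q$. Also, for a node $\Gamma$, we have $\Gamma\sim q$ exactly when $\sigma(\Gamma)\sim q$.

**Lemma 5.4.** In time $O(n^2(1+m))$ we can compute a saturated relation such that $S^L\sim T^R$ implies $A\models_D S\le T$.

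*Proof.* The words $\pi(\Delta)$ form a prefix-closed set $\Pi$ with at most $N$ members. Call $\Gamma\cdot u$ *stored* if $\pi(\Gamma)u\in\Pi$. There are at most $N^2$ stored points. They include all realized points, and are closed under taking parts and removing the last letter.

Represent a stored point by its node and a vertex of the trie of $\Pi$. One bottom-up pass through the forest for each trie vertex computes parts, keys and $\rho$. This takes time $O(N^2)$.

*The clauses.* Use a propositional variable for each unordered pair $q\sim q'$. For each stored $p$, use variables $\mathrm{Zero}(p)$ and $\mathrm{Low}(p)$, intended to express $\sigma(p)=0$ and $\sigma(p)\ne1$. Include these Horn clauses:

- $\mathrm{Zero}(p)\to\mathrm{Low}(p)$, and $\mathrm{Zero}(p)\to\mathrm{Zero}(p\cdot a)$ when $p\cdot a$ is stored.
- For a key $p$, the fact $\mathrm{Low}(p)$ and the clause $p\sim p\to\mathrm{Zero}(p)$.
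- For any other $p$, and each $P\in\{\mathrm{Zero},\mathrm{Low}\}$, derive $P(p)$ from $P$ on all parts if its node has kind $\beta$, and from $P$ on any one part otherwise.

For fixed $\sim$, the least solution has the intended meaning, by induction along the definition of $\sigma$.

Now add (C1)–(C7), replacing each premise $\sigma(p)\sim q$ by

$$\mathrm{Zero}(p)\ \lor\ (1\sim q)\ \lor\ \big(\mathrm{Low}(p)\land\rho(p)\sim q\big). \tag{5}$$

Under (C1) and (C2), this is an equivalent premise. Such premises occur only in (C3) and (C4), at most twice per instance, and only for stored $p$. Each such instance therefore expands into constantly many Horn clauses. The least model of all the clauses gives a saturated relation.

*Size.* There are $O(n)$ states by Lemma 5.3. Condition (C6) contributes $O(mn^2)$ literals. Condition (C5) contributes $O(n^2)$, since the arities of all leaves sum to $O(n)$. The remaining clauses also have total size $O(n^2)$. Unit propagation computes the least model of a set of Horn clauses in time linear in its size [8].

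*Soundness.* Fix a model of $A$ and $D$, and use the filters of Theorem 4.4. Put $\Phi(\Gamma\cdot u)=[\Gamma]u$ and $\Phi(1)=\{\top\}$, and let $\Phi(0)$ be the whole lattice. Interpret the variables as follows:

$$q\sim q':\ \Phi(q)\mathrel\#\Phi(q'),\qquad
\mathrm{Zero}(p):\ \bot\in\Phi(p),\qquad
\mathrm{Low}(p):\ \Phi(p)\supseteq\Phi(\rho(p)).$$

We have $[\Gamma]a_1\cdots a_j=\{c:|\Gamma|\le\Box_{a_1}\cdots\Box_{a_j}c\}$. Thus $\Phi(p)$ is the intersection of the filters of its parts for a $\beta$-node, and contains each of them otherwise. If $\bot\in\Phi$, then $\bot\in\Phi a$. A filter related to itself or to $\{\top\}$ contains $\bot$. These facts verify the clauses for Zero and Low, as well as (C1) and (C2).

Formula (5) implies $\Phi(p)\mathrel\#\Phi(q)$. This gives (C3), taking the join of the witnesses in the $\beta$ case. The premise of (C4) implies $[S^R]\mathrel\#\Phi(q)a$. Equivalently, $[S^R]\bar a\mathrel\#\Phi(q)$, which is its conclusion. Conditions (C5)–(C7) hold as in Theorem 4.4.

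All clauses are true, so all derived facts are true. In particular, $S^L\sim T^R$ implies $S\le T$. ∎

### 5.3 Completeness of the Algorithm

Fix a saturated relation. We first show that $\delta$ computes $\sigma$.

**Lemma 5.5.** Let $p=\Gamma\cdot u$ with $u\in\Sigma^*$, and let $a\in\Sigma$.

(a) If $p\cdot a$ is not realized and $\sigma(p)\ne0$, then $\sigma(p\cdot a)=1$.

(b) $\sigma(p\cdot a)=\delta(\sigma(p),a)$.

*Proof.* Both claims use induction on the height of $\Gamma$.

(a) Case 3 applies to $p\cdot a$. Its parts are the unrealized points $p'\cdot a$, for the parts $p'$ of $p$. Suppose that $\sigma(p\cdot a)=0$. By induction, all parts of $p$ have state $0$ if $\Gamma$ has kind $\beta$, and some part does otherwise. If $p$ is not a key, this gives $\sigma(p)=0$. If $p$ is a key, then $\Gamma$ has kind $\alpha$ or $\beta$, and (C1) and (C3) give $p\sim p$. Again $\sigma(p)=0$, a contradiction.

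(b) If $\sigma(p)=0$, use case 1. If $p$ is a key and $\sigma(p)=p$, use (a) and the definition of $\delta$. Otherwise case 3 applies to both $p$ and $p\cdot a$. By induction, the states of the parts of $p\cdot a$ are the images under $\delta(\cdot,a)$ of those of $p$. This map fixes $0$ and $1$, and at most one part has another state. It therefore commutes with the minimum or maximum in case 3. ∎

We can thus extend $\sigma$ to all words: $\sigma(\Gamma\cdot z)$ is the state reached from $\sigma(\Gamma)$ by reading $z$.

**Lemma 5.6.** If $S^L\langle\rangle T^R$ is provable, then $S^L\sim T^R$.

*Proof.* If $1\sim1$, then (C2) relates all states. Assume otherwise. A key $k$ can be a value of $\sigma$ only if $k\not\sim k$. Together with (C2), this gives

$$\text{if $q$ is a value of $\sigma$, and $q\sim q$ or $q\sim1$, then }q=0. \tag{6}$$

For a sequent $\Gamma\langle z\rangle\Delta$ and a split $z=z_1z_2$ with $|z_1|=i$, put

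$$\ell_i=\sigma(\Gamma\cdot z_1),\qquad r_i=\sigma(\Delta\cdot z_2^{-1}).$$

Position $i$ is *good* if $\ell_i\sim r_i$. The sequent is *accepted* if some position is good. Acceptance does not depend on the orientation of the sequent. It suffices to show that all provable sequents between nodes are accepted.

*Moving a good position.* Suppose that $\ell_i=0$ or $\ell_{i+1}=1$. If $i+1$ is good, then so is $i$. In the first case this is (C1). In the second, (6) gives $r_{i+1}=0$, and hence $r_i=0$. Symmetrically, if $r_{i+1}=0$ or $r_i=1$, a good position can be moved from $i$ to $i+1$.

Let $u$ be the longest unbarred prefix of $z$. A good position can move right across each letter of $u$, because that letter is barred when read from the right. It can move left across each later letter, because the left state is $0$ or $1$ after the first barred letter and never changes again. Therefore:

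**(i)** The sequent is accepted exactly when position $|u|$ is good.

If no point $\Gamma\cdot a$ is realized, a good position can move left across every letter. This applies to $U^R$ and $V^L$ for an axiom $U\le V$, because $A$ is supply-free. It also applies to $t_G(\vec S)^\circ$, which has no outermost box by (D1). Therefore:

**(ii)** If $\Gamma$ is one of these nodes, the sequent is accepted exactly when position $0$ is good.

We now check that each rule preserves acceptance.

**Case $\alpha$, $\beta$ and LeftBox.** Let $u$ be the longest unbarred prefix in the conclusion, let $p=\Gamma\cdot u$, and let $r=r_{|u|}$. By (i), each premise gives $\sigma(p')\sim r$ for the corresponding part $p'$ of $p$. We need $\sigma(p)\sim r$.

If $\sigma(p)=0$, use (C1). If $p$ is a key, the rule is not LeftBox, and (C3) applies. Otherwise case 3 applies. A nonzero maximum is the state of one of the parts. For a minimum, use that lowering a state preserves its relation to $r$.

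**Case RightBox.** The word of the premise $S^R\langle\bar az\rangle\Delta$ starts with a barred letter. By (i), $S^R\sim\delta(q,a)$ for $q=\sigma(\Delta\cdot z^{-1})$. Condition (C4) makes position $0$ of the conclusion good.

**Case $F$-rule.** All words are empty, and (C5) applies.

**Case Unfold.** Use (ii) and (C7).

**Case AxiomCut.** By (ii), the premises give $\sigma(\Gamma\cdot z)\sim U^R$ and $V^L\sim\sigma(\Delta\cdot(z')^{-1})$. By (C6), position $|z|$ of the conclusion is good.

**Case Replace.** Let $u$ be the longest unbarred prefix of $z$. It is also the longest unbarred prefix of $zz^{-1}$. By (i), the states $\ell=\sigma(\Gamma\cdot u)$ and $r$ at position $|u|$ of the premise are related.

If $z=u$, then $r=\ell$. Otherwise $r$ is reached from $\ell$ by a word starting with a barred letter, so $r=1$ unless $\ell=0$. In both cases (6) gives $\ell=0$. Position $|u|$ of the conclusion is then good. ∎

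*Proof of Theorem 4.1.* Apply Lemmas 3.5 and 5.1, compute the relation of Lemma 5.4, and answer yes exactly when $S^L\sim T^R$. Lemma 5.4 gives the running time and the correctness of positive answers. Theorem 4.5 and Lemma 5.6 show that every entailed inequality receives a positive answer. ∎

## 6 Entailment for Axioms with Supplies

In this section $D$ is empty and the axioms are demand-free. This permits recursive bounds such as $X\le R(X)$ for conjunctive $R$.

We use a standard horizontal sum construction. For a bounded lattice $L$ with $\bot\ne\top$, form $\widehat L$ by adding an element $x'$ for each $x\notin\{\bot,\top\}$. Order the new elements by $x'\le y'\iff y\le x$, and make them incomparable with all old elements except the bounds. Exchanging $x$ with $x'$, and $\bot$ with $\top$, makes $\widehat L$ an ortholattice with $L$ as a bounded sublattice.

**Lemma 6.1.** If $A$, $S$ and $T$ contain no negation, entailment over models coincides with entailment over involutive models.

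*Proof.* Every model is involutive. Conversely, let $L$ be the lattice of an involutive countermodel. Define $f,g:\widehat L\to L$ to fix $L$ and to send the new elements to $\bot$ and $\top$, respectively. Then $f$ preserves meets and $g$ preserves joins.

Extend a conjunctive operation by $F(f\vec x;g\vec y)$, a disjunctive one by $F(g\vec x;f\vec y)$, and a plain one by applying $f$ to every argument. The required laws hold on $\widehat L$, and negation-free terms keep their values. ∎

**Theorem 6.2 (Negation-Free Entailment).** For negation-free inputs with demand-free axioms and no declarations, entailment is decidable in time $O(n^2(1+m)(1+b)^5)$. Here $b\le n$ is the total number of arguments of all occurrences of distributing symbols.

*Proof.* Translate the input by Lemma 3.5, obtaining $b$ occurrences of boxes. By Lemma 6.1 and Theorems 4.4 and 4.5, it suffices to decide provability without Replace.

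For a node $\Gamma$, let $\lambda(\Gamma)$ list the labels of all boxes strictly above it in its syntax tree, starting at the root. A *segment* is a contiguous subword of some $\lambda(\Gamma)$. There are at most $1+b^2$ segments, each of length at most $b$.

Call a node *exposed* if it is reached from $U^R$ or $V^L$, for an axiom $U\le V$, by zero or more steps to children of $\alpha$- and $\beta$-nodes. Since $A$ is demand-free, no exposed node has the form $(\Box_aS)^R$.

We claim that every sequent in a proof of the query has the form $\Gamma\langle v^{-1}u\rangle\Delta$, where

- $u$ and $v$ are segments;
- $\Gamma$ is exposed or $v$ is a suffix of $\lambda(\Gamma)$;
- $\Delta$ is exposed or $u$ is a suffix of $\lambda(\Delta)$.

This condition does not depend on orientation and holds for the query. It passes from conclusions to premises:

- The $\alpha$ and $\beta$ rules preserve $\lambda$ and being exposed.
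- The premises of an $F$-rule have empty words.
- LeftBox requires $v=\varepsilon$ and removes the first letter of $u$.
- In RightBox, $\Gamma=(\Box_aS)^R$ is not exposed. The premise replaces $v$ by $va$, which is a suffix of $\lambda(S^R)$.
- AxiomCut splits the word as $(v_2^{-1})(v_1^{-1}u)$ with $v=v_1v_2$, or as $(v^{-1}u_1)(u_2)$ with $u=u_1u_2$. Each old end keeps a suffix of its segment. The new ends are exposed and receive segments.

There are $O(n^2(1+b)^4)$ such sequents. Each is the conclusion of $O((1+m)(1+b))$ rule instances. The $F$-rules have total size $O(n^2)$, and all other instances have at most two premises. Tabulate the prefixes, suffixes and one-letter extensions of segments, write each instance as a Horn clause, and apply unit propagation. ∎

Negation changes the answer completely.

**Theorem 6.3 (Undecidability with Negation).** Entailment from demand-free axioms is undecidable when negation is allowed. This holds without declarations, and with one unary covariant conjunctive symbol as the only symbol of positive arity.

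*Proof.* A conjunctive grammar over one letter can be written, after adding nonterminals, with rules

$$B\to\varepsilon,\qquad B\to a,\qquad B\to CC',\qquad B\to C\,\&\,C'.$$

Its languages are the least sets $\mathcal L(B)\subseteq\mathbb N$ such that, for these rules respectively, $\mathcal L(B)$ includes $\{0\}$, $\{1\}$, $\mathcal L(C)+\mathcal L(C')$ and $\mathcal L(C)\cap\mathcal L(C')$. Jeż and Okhotin [9] proved that it is undecidable whether the language $\mathcal L(B_0)$ of the start symbol is empty.

Write $F$ for the conjunctive symbol. Take type variables $I,P,P',K$, and $E_B,K_B$ for each nonterminal $B$. Abbreviate

$$g_B(x)=(((x\lor K_B)\land P')\lor K)\land P.$$

Let $A$ contain:

1. $Y\le F(Y)$ for each $Y$ among $P,P',K$ and the $K_B$;
2. $E_B\le g_B(I)$ for each $B$;
3. for each rule of the four forms, respectively, $I\le E_B$, $\ I\le F(E_B)$, $\ g_C(E_{C'})\le E_B$ or $E_C\land E_{C'}\le E_B$;
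4. $E_{B_0}\le\bot$;
5. $\neg Y\le F(\neg Y)$ for each of the type variables $Y$.

This set is demand-free. We show that it entails $I\le F(\bot)$ exactly when $\mathcal L(B_0)\ne\emptyset$.

*Nonempty language.* In a model, let $H$ be the closure of the values of the variables under binary meets and joins. By item 5, monotonicity and conjunctivity, every $h\in H$ satisfies $\neg h\le F(\neg h)$.

For $x,y\in H$, write $x\Rightarrow_jy$ if there are $h_0,\dots,h_j\in H$ with $x\le h_0$, $h_j\le y$, and $h_i\le F(h_{i+1})$ for $i<j$. Such chains can be concatenated. Chains of equal length can be combined pointwise by $\land$ or $\lor$. By item 1, $x\Rightarrow_jy$ therefore implies $g_B(x)\Rightarrow_jg_B(y)$.

Induction on grammar derivations now shows that $j\in\mathcal L(B)$ implies $I\Rightarrow_jE_B$. The two base cases are axioms, conjunction uses the pointwise meet, and concatenation uses

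$$I\Rightarrow_iE_C\le g_C(I)\Rightarrow_jg_C(E_{C'})\le E_B.$$

Take a chain for some $j\in\mathcal L(B_0)$. By item 4, $h_j\le\bot\le F(\bot)$. If $h=h_{i+1}\le F(\bot)$, then

$$\top=h\lor\neg h\le F(\bot)\lor F(\neg h)=F(\neg h),$$

so $h_i\le F(h)\land F(\neg h)=F(\bot)$. Descending induction gives $I\le F(\bot)$.

*Empty language.* Let $\Omega$ be the disjoint union of the blocks

$$P=\mathbb Z,\quad P'=\{j':j\in\mathbb Z\},\quad K=\{j'':j\in\mathbb Z\},\quad K_B=\{B\}\times\mathcal L(B)\times\mathbb Z.$$

Let $L$ be the lattice of subsets of $\Omega$ closed under the implications

$$j,\ (B,i,j)\ \vdash\ (i+j)',\qquad\qquad j',\ j''\ \vdash\ j.$$

Every subset of a single block is closed. The shift $s$, which increases $j$ by one in every block, permutes these implications. Hence $F(X)=s^{-1}(X)$ is an automorphism of $L$, and it fixes every block.

For $X\subseteq P$, joining with $K_B$ adds to $X\cup K_B$ exactly the primed copy of $\mathcal L(B)+X$. Meeting with $P'$ isolates that copy, and the last two operations of $g_B$ remove the primes. Thus $g_B(X)=\mathcal L(B)+X$. With $I=\{0\}$ and $E_B=\mathcal L(B)$, items 1–4 hold.

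Extend $F$ to $\widehat L$ by fixing each new element. It remains a lattice automorphism, so it is conjunctive. Each $\neg Y$ is a new element or a bound, so item 5 holds. Finally, $I\ne\emptyset=F(\bot)$, so the query fails. ∎

## 7 Related Work

The closest work is that of Guilloud and Kunčak [1], which extends their algorithm for orthologic with axioms [2] to monotonic functions. Annotated terms, the $F$-rule, the empty-word forms of AxiomCut and Replace, and the use of Horn clauses come from those papers. Their algorithm also supports arbitrary sharing of subterms, and they compute normal forms. We claim neither for our extension.

Van der Berg et al. [3] study lattices with meet- and join-preserving modal operators as a description logic. They obtain polynomial time for acyclic, completely unravelled terminologies, in a language without concept negation. Theorem 4.1 allows negation and cyclic supply-free axioms, and is quadratic when there are no axioms. Theorem 6.2 allows cyclic axioms of the opposite polarity. Ortholattices with a box also appear, as orthomodal lattices, in the work of Holliday and Massas [10].

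Our sequents are a compact notation for display sequents [7]. The completeness proof adapts Goldblatt's orthogonality semantics [6] and the frame constructions of Galatos and Jipsen [5] and Greco et al. [4]. The $\alpha/\beta$ notation is Smullyan's [11], and the points $\Gamma\cdot u$ are analogous to Brzozowski derivatives [12]. The additional step that yields our time bound is the reduction of these points to linearly many states, computed jointly with the subtyping relation.

Dudenhefner, Martens and Rehof [13] give a quadratic algorithm for intersection type subtyping, without unions, negation or assumptions. Their system combines arrows with a common domain. That law is weaker than the arrow law in (1), and we do not treat it separately. With only intersections and boxes, subsumption is already coNP-complete under acyclic definitions [14] and ExpTime-complete under general axioms [15]. Condition (D3) corresponds to the finite inheritance closure that Kennedy and Pierce [16] use to decide nominal subtyping with variance.

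## 8 Conclusions

The bound $O(n^2(1+m))$ for orthologic subtyping extends beyond ground axioms and monotonicity. It holds with conjunctive and disjunctive constructors and a fixed regular set of polymorphic recursive declarations, whenever the axioms are supply-free. The algorithm remains a single round of unit propagation.

For demand-free axioms without declarations, entailment is polynomial without negation and undecidable with it. We have not given an algorithm for constructors that satisfy both distribution laws, or for polymorphic definitions that are recursive in negative positions.
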